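\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vmix}{v_{\mathrm{mix}}}
\newcommand{\vprog}{v_{\mathrm{prog}}}

\title{One-Round Kantian Programs over Noisy Channels:\\
A Sharp Threshold for the Platonia Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Platonia Dilemma a prize is awarded if exactly one of $n$ agents asks for it. The mixed Kantian equilibrium wins it with probability tending to $1/e$. Istrate showed that a Kantian program, in which every agent broadcasts about $\log_2 n$ random bits, wins it fairly and with certainty. We determine how short the messages can be when they may be misheard. Our agents share no noiseless randomness and make one simultaneous broadcast of $t$ symbols each. They hear each other through independent copies of a fixed finite memoryless channel, with positive transition probabilities and Chernoff information $C>0$. The value of a program is $n$ times the smallest expected payoff. Let $t^*=(\log\log n-\frac12\log\log\log n)/C$. We prove that the optimal value tends to $1/e$ if and only if $t-t^*\to-\infty$, and tends to $1$ if and only if $t-t^*\to+\infty$. The same threshold separates the mixed Kantian payoff from the optimal payoff in all market entry games with fixed nonnegative, nonincreasing rewards and bounded capacity. The main tool is a hypercontractive inequality for $t$ uses of a channel that holds uniformly over all input distributions.
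\end{abstract}

\section{Introduction}

A Kantian agent chooses the course of action that would be best if everyone adopted it \cite{roemer}. How much such agents achieve depends on what counts as a course of action. Hofstadter's \emph{Platonia Dilemma} \cite{hofstadter} shows this clearly. Each of $n$ agents may enter a contest, and an entrant wins only if nobody else enters. If a course of action is a mixed strategy, the best one is to enter with probability $1/n$, and the prize is won with probability about $1/e$. Istrate \cite{istrate,istrate-long} proposed that agents adopt a common \emph{program} instead. In his program \textsc{Choose-Winner} every agent announces a random element of $\mathbb{Z}_n$, and the sum of the announcements names the entrant. The prize is always won, and all agents have the same chance of winning it \cite[Theorem 5]{istrate}.

This gain relies on perfect communication. One misheard announcement changes the sum, and an agent who mishears cannot tell what the others heard. Since \cite{istrate} asks for solution concepts that realistic agents can implement, we study how much of the gain survives noise. We let each agent broadcast $t$ symbols over a fixed noisy channel, and we answer three questions.

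\begin{itemize}
\item[1.] \emph{Can short noisy messages beat the mixed Kantian equilibrium?}

Asymptotically they cannot, if the agents speak simultaneously, share no noiseless randomness, and use a channel whose transition probabilities are all positive. Let $C>0$ be the Chernoff information of the channel and put $\theta_t=t^{-1/2}e^{-Ct}$. Then no fair program wins with probability above
\[
1/e+O\bigl(n^{-c\theta_t}\bigr),
\]
where $c>0$ depends only on the channel (Theorem~\ref{thm:upper}). The exponent is optimal up to a constant factor (Theorem~\ref{thm:program}).

\item[2.] \emph{How long must the messages be to recover the full gain?}

In the same model, the answer is
\begin{equation}\label{eq:tstar}
t^*(n)=\frac{\log\log n-\frac12\log\log\log n}{C},
\end{equation}
up to a window of bounded width. \textbf{The best fair winning probability tends to $1/e$ exactly when $t-t^*\to-\infty$, and tends to $1$ exactly when $t-t^*\to+\infty$} (Theorem~\ref{thm:threshold}). The location of the threshold is the same for all the market entry games of Definition~\ref{def:game}.

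\item[3.] \emph{Are the restrictions on the model needed?}

Yes. If some output of the channel rules out some input, messages of constant length bring the winning probability arbitrarily close to $1$ (Theorem~\ref{thm:zeros}). If a second round is allowed, one symbol per agent makes it tend to $1$ (Theorem~\ref{thm:two}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} defines the model. Section~\ref{sec:limits} proves the impossibility results. Section~\ref{sec:program} gives a matching program and derives the threshold. Section~\ref{sec:relax} treats the two relaxations.

\section{Related Work}\label{sec:related}

Kantian optimization is developed in \cite{roemer} and program equilibria in \cite{tennenholtz}. Kantian program equilibria, and their comparison with mixed Kantian equilibria in the Platonia Dilemma, come from \cite{istrate,istrate-long}. Market entry games go back to \cite{selten}.

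The closest technical work concerns extracting common randomness from noisy copies of a string \cite{mo,morss,bm,cmn}. Bogdanov and Mossel \cite{bm} used hypercontractivity to show the following. Two parties whose uniform bit strings differ by noise of rate $\varepsilon$ can agree on $k$ uniform bits with probability at most $2^{-k\varepsilon/(1-\varepsilon)}$. So if our agents repeated uniform bits, decoded each bit separately, and had to agree on the winner's name, they would need order $\log\log n$ repetitions. We take the idea of using hypercontractivity from this literature.

Those results do not settle our problem, for three reasons. First, the losers need not know who won, so there is no common output to which an agreement bound applies. Second, our agents choose their own message distributions and may use all of the received signal. Third, each agent knows its own message without noise. We have to deal with all three while keeping the exact limit $1/e$, the constant $1/C$, and the second term of \eqref{eq:tstar}. To our knowledge the threshold has not been determined before.

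Our communication model is the one-round case of the noisy broadcast model. Gallager \cite{gallager} showed that $O(\log\log n)$ broadcasts per processor suffice to learn everyone's input bit, and Goyal, Kindler and Saks \cite{gks} proved this optimal. Their bound concerns prescribed inputs and allows interaction, whereas ours disappears with a second round. More recently, Zhang, Combes and Yang \cite{zcy} studied error exponents for leader election among a fixed number of users of a multiway channel. Fraigniaud, Patt-Shamir and Rajsbaum \cite{fpr} studied consensus when broadcasts fail at random.

Several of our tools are classical. Hypercontractivity of Markov operators is studied in \cite{ag}; see also \cite{odonnell}. The usual explicit estimates depend on the smallest probability in the input distribution, and Lemma~\ref{lem:hyper} has to avoid that dependence. Lemma~\ref{lem:overlap} uses the tilting method of \cite{chernoff,br}. Lemma~\ref{lem:rare} adapts the second moment method for sparse mixtures \cite{ingster}. Electing the largest rotation of a random string is a familiar way to break symmetry on a ring; see \cite{ir} for that setting.

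\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. We write $\mathrm{Po}(\lambda)$ for a Poisson variable of mean $\lambda$.

\begin{definition}\label{def:game}
A \emph{market entry game} is given by a nonincreasing function $r:\{1,2,\dots\}\to[0,\infty)$ with $r(1)>0$ and $r(k)=0$ for all $k$ above some \emph{capacity} $k_0$. Each of $n\ge k_0$ agents enters or stays out. If $k$ agents enter, each entrant gets $r(k)$ and the others get $0$. The total payoff is $U(k)=k\,r(k)$, with $U(0)=0$. We put
\[
\vmix=\max_{\lambda\ge0}\E\,U(\mathrm{Po}(\lambda)),\qquad \vprog=\max_k U(k).
\]
\end{definition}

The first maximum exists because the function is continuous and vanishes at infinity. We have $\vmix<\vprog$, since a Poisson variable can equal $0$. With perfect communication the agents share $\vprog$ equally, by selecting a random cyclic interval of entrants of the best size. As we note after Theorem~\ref{thm:upper}, $\vmix$ is the limit of the total payoff in a mixed Kantian equilibrium.

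\begin{definition}\label{def:channel}
A \emph{channel} is a stochastic matrix $W(y|a)$ with finite input alphabet $\cX$ and finite output alphabet $\cY$. On words of length $t$ it acts by $W^t(y|x)=\prod_k W(y_k|x_k)$. We call $W$ \emph{positive} if all its entries are positive and its rows are not all equal. For such a channel put
\[
C=\max_{a,b\in\cX}\ \max_{0\le\tau\le1}\ \Bigl(-\log\sum_y W(y|a)^{\tau}W(y|b)^{1-\tau}\Bigr),
\]
\[
\theta_t=\frac{e^{-Ct}}{\sqrt t},\qquad
\Lambda=\Bigl(\max_{a,b,y}\frac{W(y|a)}{W(y|b)}\Bigr)^{t}.
\]
The number $C\in(0,\infty)$ is the \emph{Chernoff information} of $W$.
\end{definition}

\begin{example}
The Platonia Dilemma has $r(1)=1$ and $k_0=1$, so $\vmix=1/e$ and $\vprog=1$. The binary channel that flips a bit with probability $\varepsilon\in(0,\frac12)$ is positive, with $C=-\log\bigl(2\sqrt{\varepsilon(1-\varepsilon)}\bigr)$.
\end{example}

\begin{definition}\label{def:program}
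A \emph{one-round program of length $t$} has $m\ge n$ senders, of which the first $n$ are the agents. Sender $j$ draws a message $X_j\in\cX^t$ from a distribution $\pi_j$, independently of the others. For each $j\ne i$, agent $i$ receives a word $y_j$ with law $W^t(\cdot|X_j)$. The noise is independent for different pairs $(i,j)$. Agent $i$ then enters with probability $f_i(X_i,y_{-i})$, using private coins.

The \emph{value} of the program is $n\cdot\min_i\E[\text{payoff of agent }i]$. We write $V_n(t)$ for the supremum of the values of these programs.
\end{definition}

The definition covers agents who reuse the coins that produced their message: $f_i$ is then the conditional probability of entering. For a program that treats the agents equally, the value is the expected total payoff. Some fairness condition is needed, since otherwise agent $1$ could always enter alone. Under noise we compare payoffs only, and drop the requirement of \cite{istrate} that every outcome be Pareto optimal.

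The model is deliberately generous. Agents may use their IDs freely, and may listen to any number $m-n$ of outside sources through the same channel. The program of Section~\ref{sec:program} uses no outside sources and is invariant under cyclic shifts of the agents.

For a message vector $x$ put
\[
p_i(x)=\sum_{y_{-i}}f_i(x_i,y_{-i})\prod_{j\neq i}W^t(y_j|x_j).
\]
Given $X$, the agents enter independently with probabilities $p_i(X)$. We write $N$ for the number of entrants.

Until Section~\ref{sec:relax} we fix a positive channel $W$ and a reward function $r$. Constants, including those in $O(\cdot)$, depend only on $W$ and $r$ unless we say otherwise. We use three standard facts about a sum $\Sigma$ of independent random variables.
\begin{itemize}
\item[-] (Hoeffding.) If there are at most $n$ summands, each of mean zero and absolute value at most $b$, then $\Pr[|\Sigma|>x]\le2e^{-x^2/(2nb^2)}$.
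\item[-] (Berry--Esseen.) Suppose the summands are bounded by a constant, and $\Sigma$ has mean $0$ and variance $\sigma^2>0$. Then the probability that $\Sigma$ lies in any given interval is within $O(1/\sigma)$ of the same probability for $\mathcal N(0,\sigma^2)$.
\item[-] (Le Cam \cite{lecam}.) If the summands are indicators with means $q_i$, the total variation distance between $\Sigma$ and $\mathrm{Po}(\sum q_i)$ is at most $\sum q_i^2$.
\end{itemize}

\section{Limitations of One-Round Kantian Programs}\label{sec:limits}

We will show that short noisy messages cannot make any typical agent likely to enter without also causing overcrowding. The number of typical entrants is then nearly a mixture of Poisson variables, as it would be under mixed strategies.

\subsection{A Hypercontractive Inequality for All Message Distributions}

For $x,x'\in\cX^t$ and $z\ge0$ define the weighted overlap
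\[
\omega_z(x,x')=\sum_{y}\min\{W^t(y|x),\,e^{z}W^t(y|x')\}.
\]
The factor $z$ in the next lemma is what makes the threshold window bounded.

\begin{lemma}\label{lem:overlap}
There are constants $z_0\ge1$ and $c_1>0$ such that
\[
\omega_z(x,x')\ge c_1z\,\theta_t
\]
for all $t\ge1$, all $x,x'\in\cX^t$ and all $z\in[z_0,\,z_0+1+\log\Lambda]$. Moreover, if the letters $a,b$ attain the maximum defining $C$, then $\omega_0(a^t,b^t)=O(\theta_t)$.
\end{lemma}

\begin{proof}
A position $k$ at which the rows $W(\cdot|x_k)$ and $W(\cdot|x'_k)$ coincide can be deleted without changing $\omega_z$. Adding a position cannot increase $\omega_z$, since a sum of minima is at most the minimum of the sums. So we may assume that the rows differ at all $t$ positions.

For two distinct rows, the function $\tau\mapsto\log\sum_yW(y|a)^\tau W(y|b)^{1-\tau}$ is strictly convex and vanishes at $0$ and $1$. There are finitely many such functions, so their minimizers lie in an interval $[\tau_0,1-\tau_0]$ with $\tau_0>0$. Hence the minimizer $\tau$ of
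\[
\Phi(\tau)=\sum_yW^t(y|x)^\tau W^t(y|x')^{1-\tau}
\]
lies in the same interval. Also $\Phi(\tau)\ge e^{-Ct}$.

Let $Q(y)=W^t(y|x)^\tau W^t(y|x')^{1-\tau}/\Phi(\tau)$ and $\ell(y)=\log\bigl(W^t(y|x)/W^t(y|x')\bigr)$. Then
\begin{equation}\label{eq:tilt}
W^t(y|x)=\Phi(\tau)Q(y)e^{(1-\tau)\ell(y)},\qquad
W^t(y|x')=\Phi(\tau)Q(y)e^{-\tau\ell(y)}.
\end{equation}
Under the product distribution $Q$, the variable $\ell$ is a sum of $t$ independent bounded terms. Its mean is $(\log\Phi)'(\tau)=0$. Each term is nonconstant, and each output letter has $Q$-probability at least the smallest entry of $W$. So $\ell$ has variance $\sigma^2=\Theta(t)$. Let $A/\sigma$ bound the Berry--Esseen error for intervals, and set $z_0=\max\{1,10A\}$.

When $\ell(y)\le z$, the minimum in $\omega_z$ equals $W^t(y|x)$. Therefore
\[
\omega_z(x,x')\ge e^{-Ct}\,\E_Q\bigl[e^{\tau_0\ell}\,\one\{0\le\ell\le z\}\bigr].
\]
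If $z\le\sigma$, the expectation is at least $z/(5\sigma)-A/\sigma\ge z/(10\sigma)$, as required. If $z>\sigma$ and $t$ is large, then $Q(\sigma/2\le\ell\le\sigma)\ge1/10$. The expectation is then at least $e^{\tau_0\sigma/2}/10$, which exceeds $z/\sqrt t$ because $z=O(t)$. For the finitely many remaining $t$, we have $\omega_z\ge1/\Lambda$ and $z$ is bounded, so it suffices to decrease $c_1$.

For $x=a^t$ and $x'=b^t$ we have $\Phi(\tau)=e^{-Ct}$, and \eqref{eq:tilt} gives $\omega_0\le e^{-Ct}\,\E_Q e^{-\tau_0|\ell|}$. By Berry--Esseen, $\ell$ lies in any given unit interval with probability $O(1/\sigma)$. Summing a geometric series gives $\omega_0=O(\theta_t)$.
\end{proof}

\begin{lemma}\label{lem:hyper}
There is a constant $c_2\in(0,1]$ with the following property. Let $t\ge1$ and $s=c_2\theta_t$. Let $X=(X_1,\dots,X_m)$ have independent coordinates in $\cX^t$, with arbitrary distributions. Let $Y$ be obtained by sending each coordinate through $W^t$ independently. Then for every $f\ge0$, the function $p(x)=\E[f(Y)\mid X=x]$ satisfies
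\[
\|p(X)\|_{2+s}\le\|f(Y)\|_2 .
\]
In particular, if $0\le f\le1$ then $\E\,p^{2+s}\le(\E f)^{1+s/2}$.
\end{lemma}

\begin{proof}
First let $m=1$. We may assume $\E p=1$. Since $p(x)\le\Lambda p(x')$ for all $x,x'$, we have $0<p\le\Lambda$. Let $v(x)$ be the variance of $f$ under $W^t(\cdot|x)$, so that $\E f^2=\E p^2+\E v$. The inequality $(f-p(x))^2+(f-p(x'))^2\ge\frac12(p(x)-p(x'))^2$ gives
\[
v(x)+e^zv(x')\ge\tfrac12\,\omega_z(x,x')\,(p(x)-p(x'))^2 .
\]
Choose $z=z_0+\log(1+p(x))$, which is in the range of Lemma~\ref{lem:overlap}, and average over independent copies $x,x'$ of $X$. The left side averages to $(1+2e^{z_0})\E v$. On the right, $\E_{x'}(p(x)-p(x'))^2\ge(p(x)-1)^2$. Hence
\begin{equation}\label{eq:variance}
\E v\ge\frac{c_1\theta_t}{2(1+2e^{z_0})}\;\E\bigl[(p-1)^2(1+\log(1+p))\bigr].
\end{equation}

Since $t\theta_t$ is bounded and $\theta_t\le1$, a small enough $c_2$ ensures $s\le1$ and $s\log\Lambda\le1$ for all $t$. Consider $g(u)=u^{2+s}-u^2-s(u-1)$, which satisfies $g(1)=g'(1)=0$. For $u$ between $1$ and $p$ we have $u^s\le1+2s\log(1+p)$, and so
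\[
g''(u)=(2+s)(1+s)u^s-2\le4s+12s\log(1+p).
\]
Taylor's theorem gives $g(p)\le6s(p-1)^2(1+\log(1+p))$. By \eqref{eq:variance}, if $c_2$ is small enough then
\[
\E p^{2+s}-\E p^2=\E g(p)\le\E v .
\]
Finally $\E p^{2+s}\ge1$, so $\|p\|_{2+s}^2\le\E p^{2+s}\le\E f^2$.

The general case follows by the usual induction. Write $q=2+s$, and let $K_1,K_2$ be the channel operators on the first coordinate and on the rest. Then
\[
\|K_1K_2f\|_q\le\bigl\|\,\|K_2f\|_{L^2(Y_1)}\bigr\|_{L^q(X_{-1})}
\le\bigl\|\,\|K_2f\|_{L^q(X_{-1})}\bigr\|_{L^2(Y_1)}\le\|f\|_2,
\]
where the middle step is Minkowski's inequality.
\end{proof}

From now on $s=c_2\theta_t$.

\subsection{Rare Messages Go Unnoticed}

Lemma~\ref{lem:hyper} does not apply to an agent's own message. For example, an agent could send a special word with probability $1/n$ and enter exactly when it does so. Then $p_i(X)$ is always $0$ or $1$. We show that the other agents cannot react to such rare messages.

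In this subsection and the next we fix a program and assume
\begin{equation}\label{eq:regime}
\theta_t\log n\ge\kappa\ \text{ for a fixed }\kappa>0,\qquad n\text{ is large in terms of }W\text{ and }\kappa.
\end{equation}
Then $e^{Ct}\le(\log n)/\kappa$, so $|\cX|^t$ and $\Lambda$ are bounded by a fixed power of $\log n$.

Call a message $x$ \emph{rare} for agent $j$ if $\pi_j(x)<n^{-3/4}$. No message is rare for an outside source. The total probability $\alpha_j$ of the rare messages of $j$ is at most $|\cX|^tn^{-3/4}\le n^{-2/3}$.

We generate $X$ in two steps. First draw each $X_j^0$ from $\pi_j$ conditioned on not being rare. Then, independently for each $j$, keep $X_j=X_j^0$ with probability $1-\alpha_j$, and otherwise draw $X_j$ from $\pi_j$ conditioned on being rare. Let $X^{(i)}$ be $X^0$ with only its $i$th coordinate replaced by $X_i$.

Using independent uniform variables $u_i\in[0,1]$, put
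\[
Z_i=\one\{u_i\le p_i(X)\},\qquad Z_i'=\one\{u_i\le p_i(X^{(i)})\},\qquad D=\#\{i:Z_i\ne Z_i'\}.
\]
The $Z_i$ have the joint law of the true decisions, so we take $N=\sum Z_i$. Given $X^0$, the $Z_i'$ are independent. Let $q_i=\E[Z_i'\mid X^0]$ and $S=\sum_iq_i$. By construction,
\begin{equation}\label{eq:qp}
(1-n^{-2/3})\,p_i(X^0)\le q_i\le p_i(X^0)+n^{-2/3}.
\end{equation}

\begin{lemma}\label{lem:rare}
Assume \eqref{eq:regime}. Then:
\begin{itemize}
\item[(a)] $\E[D\mid X^0]\le2n^{-1/14}(S+1)$.
\item[(b)] If $S\ge4k_0$, then $\Pr[N\le k_0\mid X^0]\le4/S+10n^{-1/14}$.
\end{itemize}
\end{lemma}

\begin{proof}
We start with an estimate for products. Let $\Pi=\prod_j(1+\xi_j)$, where the $\xi_j$ are at most $n$ independent variables of mean zero with $|\xi_j|\le b=n^{-2/3}\Lambda^2$. Put $\varepsilon=n^{-1/7}$. We claim that every random variable $G\in[0,1]$ satisfies
\begin{equation}\label{eq:product}
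\E\bigl[G\,|\Pi-1|\bigr]\le\varepsilon\,\E G+n^{-10}.
\end{equation}
We have $|\log\Pi-\sum\xi_j|\le nb^2\le\varepsilon/4$. So $|\Pi-1|\le\varepsilon$ unless $|\sum\xi_j|>\varepsilon/4$. By Hoeffding's inequality that event has probability at most $2\exp(-n^{1/21}/(32\Lambda^4))\le n^{-20}$. Since $\E(\Pi-1)^2\le e^{nb^2}-1\le1$, Cauchy--Schwarz bounds its contribution by $n^{-10}$. This proves \eqref{eq:product}.

(a) Fix $i$ and condition on $X^0$ and $X_i$. Write $\E_X$ for the expectation over the remaining messages. Let $y,y'$ be independent with law $\prod_{j\ne i}W^t(\cdot|X_j^0)$, and abbreviate $f(y)=f_i(X_i,y)$. Put
\[
L_j(y_j)=\frac{W^t(y_j|X_j)}{W^t(y_j|X^0_j)},\qquad L(y)=\prod_{j\ne i}L_j(y_j).
\]
Then $p_i(X^{(i)})=\E_yf(y)$ and $p_i(X)=\E_y[f(y)L(y)]$. Therefore
\[
\E_X\bigl(p_i(X)-p_i(X^{(i)})\bigr)^2
=\E_{y,y'}\Bigl[f(y)f(y')\bigl((\Pi_1-1)-(\Pi_2-1)-(\Pi_3-1)\bigr)\Bigr],
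\]
where $\Pi_1=\E_X[L(y)L(y')]$, $\Pi_2=\E_XL(y)$ and $\Pi_3=\E_XL(y')$.

Each of these is a product of the kind in \eqref{eq:product}. Indeed, the $j$th factor of $\Pi_1$ is $\E_X[L_j(y_j)L_j(y_j')]$. It depends only on $(y_j,y_j')$, has mean $1$, and is within $\alpha_j\Lambda^2$ of $1$. It equals $1$ for an outside source. The same holds for $\Pi_2$ and $\Pi_3$. Taking $G=f(y)f(y')$ bounds the last display by $3\varepsilon\,p_i(X^{(i)})^2+3n^{-10}$. Hence
\[
\E_X\bigl|p_i(X)-p_i(X^{(i)})\bigr|\le2n^{-1/14}p_i(X^{(i)})+2n^{-5}.
\]
The left side is the conditional probability that $Z_i\ne Z_i'$. Averaging over $X_i$ and summing over $i$ proves (a).

(b) If $N\le k_0\le S/4$, then $\sum Z_i'\le S/2$ or $D\ge S/4$. The first event has conditional probability at most $4/S$ by Chebyshev's inequality. The second has conditional probability at most $10n^{-1/14}$ by (a) and Markov's inequality.
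\end{proof}

\subsection{Common Messages Cannot Single Out an Agent}

Lemma~\ref{lem:hyper} is useful only for functions of small mean. But a program may fail half of the time by making everybody enter, and then no $f_i$ has small mean. We remove such failures by evaluating all the decision rules on one common noisy view.

Let $Y$ be obtained by sending every coordinate of $X^0$ through $W^t$ once. Define
\[
F_i=f_i(X_i^0,Y_{-i}),\qquad T=\sum_{i=1}^n\E[F_i\mid Y].
\]
Then $\E[F_i\mid X^0]=p_i(X^0)$. Given $Y$, the messages $X_i^0$ are independent, and hence so are the $F_i$.

\begin{lemma}\label{lem:common}
Assume \eqref{eq:regime}. Let $M\ge1$ and $h=\Pr[T>M\mid X^0]$.
\begin{itemize}
\item[(a)] There is a fixed set $I$ of at least $n-Mn^{7/8}$ agents such that
\[
\sum_{i\in I}\E\bigl(p_i(X^0)-h\bigr)_+^3\le Mn^{-s/16}.
\]
\item[(b)] For every $R\ge1$ we have $\E[h\,\one\{S\le R\}]\le8R/M$.
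\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\tilde F_i=F_i\one\{T\le M\}$, $\tilde p_i=\E[\tilde F_i\mid X^0]$ and $\mu_i=\E\tilde F_i$. Then
\[
(p_i(X^0)-h)_+\le\tilde p_i\le1,\qquad \sum_i\mu_i=\E[T\one\{T\le M\}]\le M .
\]
So the set $I=\{i:\mu_i\le n^{-7/8}\}$ omits at most $Mn^{7/8}$ agents.

Let $i\in I$ and let $x$ be a message that is not rare for $i$. Then $\Pr[X_i^0=x]\ge n^{-3/4}$, so
\[
\mu_i(x):=\E[\tilde F_i\mid X_i^0=x]\le n^{-1/8}.
\]
Apply Lemma~\ref{lem:hyper} in the coordinates $j\ne i$ to the function $y_{-i}\mapsto\E[\tilde F_i\mid X_i^0=x,\,Y_{-i}=y_{-i}]$. It gives
\[
\E[\tilde p_i^{\,2+s}\mid X_i^0=x]\le\mu_i(x)^{1+s/2}\le\mu_i(x)\,n^{-s/16}.
\]
Average over $x$, sum over $i\in I$, and use $\tilde p_i^{\,3}\le\tilde p_i^{\,2+s}$.

(b) The left side equals $\Pr[S\le R,\ T>M]$. When $S\le R$, \eqref{eq:qp} gives $\E[\sum F_i\mid X^0]\le2R$. By Markov's inequality, $\Pr[S\le R,\ \sum F_i\ge M/2]\le4R/M$. Given $Y$, the sum $\sum F_i$ has mean $T$ and variance at most $T$. By Chebyshev's inequality, $\Pr[T>M,\ \sum F_i<M/2]\le4/M$. Add the two bounds.
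\end{proof}

\subsection{Collapse to the Mixed Kantian Payoff}

\begin{theorem}\label{thm:upper}
For every positive channel and every market entry game there are constants $c,A>0$ such that, for all $n\ge k_0$ and $t\ge1$,
\[
V_n(t)\le\vmix+A\,n^{-c\theta_t}.
\]
The constant $c$ depends only on the channel.
\end{theorem}

\begin{proof}
Put $\delta=n^{-s/200}$, so that $\delta\ge n^{-1/200}$. We show that every program has value at most $\vmix+O(\delta)$. No value exceeds $\vprog$, so we may assume that $\delta$ is below a small constant. In particular, \eqref{eq:regime} then holds with $\kappa=1$, and $1/\delta\ge4k_0$.

Apply Lemma~\ref{lem:common} with $M=\delta^{-4}$. The set $I$ omits at most $\delta^{-4}n^{7/8}\le\delta n$ agents. Let $N_I=\sum_{i\in I}Z_i$. The total payoff of the agents in $I$ is $N_I\,r(N)$, read as $0$ if nobody enters. Since $r$ is nonincreasing, this is at most
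\[
U(N_I)\,\one\{N\le k_0\}\le\vprog .
\]
We distinguish three kinds of values of $X^0$.

\emph{Case 1: $S>1/\delta$.} By Lemma~\ref{lem:rare}(b), the conditional expected payoff of $I$ is $O(\delta)$.

\emph{Case 2: $S\le1/\delta$, and $q_i>3\delta^2$ for some $i\in I$.} By \eqref{eq:qp} we have $p_i(X^0)>2\delta^2$. So $h>\delta^2$ or $p_i(X^0)-h>\delta^2$. By Markov's inequality and both parts of Lemma~\ref{lem:common}, this case has probability at most
\[
\frac{8\delta^{-1}}{M\delta^2}+\frac{Mn^{-s/16}}{\delta^6}=8\delta+\delta^{5/2}.
\]

\emph{Case 3: $S\le1/\delta$, and $q_i\le3\delta^2$ for all $i\in I$.} By Lemma~\ref{lem:rare}(a), $N_I=\sum_{i\in I}Z_i'$ except with conditional probability $O(\delta)$. By Le Cam's inequality, the conditional law of this sum is within $3\delta^2S\le3\delta$ of a Poisson law. Hence the conditional expected payoff of $I$ is at most $\vmix+O(\delta)$.

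Altogether the agents in $I$ receive at most $\vmix+O(\delta)$ in expectation. The value is at most $n/|I|\le1/(1-\delta)$ times this amount.
\end{proof}

Entering independently with probability $\lambda/n$ is a one-round program for every $t$, and its value tends to $\E U(\mathrm{Po}(\lambda))$. Together with the case $t=1$ of Theorem~\ref{thm:upper}, this confirms that the total payoff in a mixed Kantian equilibrium tends to $\vmix$. It also shows that $V_n(t)\ge\vmix-o(1)$, uniformly in $t$.

Theorem~\ref{thm:upper} is informative only when $\theta_t\log n$ is large. In the Platonia Dilemma, any positive lower bound on this quantity already forces a loss.

\begin{theorem}\label{thm:loss}
In the Platonia Dilemma over a positive channel, if $V_n(t_n)\to1$ then $\theta_{t_n}\log n\to0$.
\end{theorem}

\begin{proof}
We use the following observation. Suppose independent indicators with means $a_i$ have sum $1$ with probability at least $1-\varepsilon$, where $\varepsilon<\frac12$. Then for some $j$,
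\begin{equation}\label{eq:unique}
a_j\ge1-2\varepsilon,\qquad\sum_{i\ne j}a_i\le-\log(1-2\varepsilon).
\end{equation}
To see this, let $P_k$ be the probability that the sum is $k$, and let $w_j=a_j\prod_{i\neq j}(1-a_i)$. Expanding gives $P_1^2-\sum w_j^2=2P_0P_2\le\varepsilon^2$. So $\max_jw_j\ge\sum w_j^2\ge1-2\varepsilon$, which implies \eqref{eq:unique}.

Suppose the theorem fails. Along a subsequence we then have $\theta_t\log n\ge\kappa>0$ and programs whose values tend to $1$. In particular $\Pr[N=1]\to1$. Lemma~\ref{lem:rare}(b) gives $\Pr[S>n^{1/28}]\to0$, and then Lemma~\ref{lem:rare}(a) gives $\Pr[D>0]\to0$. Hence $\Pr[\sum Z_i'=1]\to1$.

Apply \eqref{eq:unique} conditionally on $X^0$. There is an index $j=j(X^0)$ such that $q_j\to1$ and $\sum_{i\ne j}q_i\to0$ in probability. Thus $j$ is the winner with probability tending to $1$. By \eqref{eq:qp}, also $p_j(X^0)\to1$ and $\sum_{i\ne j}p_i(X^0)\to0$ in probability.

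Given $(X^0,Y)$, let $J_i$ be independent indicators with means $F_i$. A union bound gives
\[
\Pr\Bigl[\sum_i J_i=1\Bigm|X^0\Bigr]\ge p_j(X^0)-\sum_{i\ne j}p_i(X^0),
\]
so $\Pr[\sum J_i=1]\to1$. Given $Y$ alone, the $J_i$ are independent and their means add up to $T$. By \eqref{eq:unique} again, $T\to1$ in probability.

Choose a constant $M$ with $1<M<e^{c_2\kappa/16}$ and apply Lemma~\ref{lem:common}. We have $\E h=\Pr[T>M]\to0$. Every agent wins with probability at least $(1-o(1))/n$, and $|I|=n-o(n)$. So $j\in I$ with probability tending to $1$. The sum in Lemma~\ref{lem:common}(a) is therefore at least $1-o(1)$. But it is at most $Me^{-c_2\kappa/16}<1$, a contradiction.
\end{proof}

\section{A Kantian Program That Tolerates Noise}\label{sec:program}

To match these bounds, each agent sends a single bit by repetition. Let $a,b$ attain the maximum defining $C$, and encode the two values of the bit as $a^t$ and $b^t$. Maximum likelihood decoding has error probabilities $e_0,e_1$ on the inputs $0,1$, with $e_0+e_1=\omega:=\omega_0(a^t,b^t)$. Label the two words so that $e_0\ge e_1$.

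We make the errors symmetric by changing a decoded $1$ into $0$ with probability $(e_0-e_1)/(1+e_0-e_1)$. Both error probabilities then equal $e_0/(1+e_0-e_1)$. Write this number as $(1-\rho)/2$. Then
\begin{equation}\label{eq:rho}
\rho=\frac{1-\omega}{1+e_0-e_1}\ge\frac{1-\omega}{1+\omega},\qquad\text{so}\qquad\log\frac1\rho=O(\theta_t).
\end{equation}
The last step uses Lemma~\ref{lem:overlap} and $\omega\le\omega_0(a,b)<1$.

Identify the agents with $\mathbb{Z}_n$. A \emph{leader} of a string $\beta\in\{0,1\}^{\mathbb{Z}_n}$ is a position $i$ whose rotation $(\beta_i,\beta_{i+1},\dots,\beta_{i-1})$ is lexicographically largest. Put $\phi_i(\beta)=1/k$ if $i$ is one of exactly $k$ leaders, and $\phi_i(\beta)=0$ otherwise.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Algorithm 1:} \textsc{Largest-Rotation}$(i)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Choose a uniform bit $\beta_i$ and broadcast its encoding.
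\item Privately simulate the channel on your own message.
\item Decode all $n$ words, obtaining a string $\hat\beta$.
\item Enter with probability $\phi_i(\hat\beta)$.
\end{enumerate}}}
\end{center}

The program is invariant under cyclic shifts, so all agents have the same expected payoff. Because of step 2, the agents' decoded strings are independent and identically distributed given $\beta$. Since $\sum_i\phi_i=1$, the entry probabilities $p_i=\E[\phi_i(\hat\beta)\mid\beta]$ satisfy $\sum_ip_i=1$. Put $\Psi=\E\sum_ip_i^2$.

\begin{lemma}\label{lem:stable}
There is a constant $A$ such that $\Psi\ge(1-1/n)\,n^{-A\theta_t}$ for all $n\ge A$ and $t\ge1$.
\end{lemma}

\begin{proof}
Let $d(\beta)$ be the least $d$ such that the $n$ cyclic windows of length $d$ in $\beta$ are distinct. Put $d(\beta)=n$ if there is no such $d$.

For $d\le n/2$, two windows at offset $k\ne0$ agree with probability $2^{-d}$. Indeed, the edges $\{j,j+k\}$ form one cycle for each residue class modulo $\gcd(k,n)\le n/2$. Agreement imposes equality along these edges for $d$ consecutive values of $j$. This omits an edge of every cycle, so the $d$ constraints form a forest. It follows that $\Pr[d(\beta)>d]\le n^22^{-d}$ for $d\le n/2$. Hence $\E\,d(\beta)=O(\log n)$, and for large $n$ the leader is unique with probability at least $1-1/n$.

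Suppose $d(\beta)<n$, and change a $1$ into a $0$ outside the leader's window of length $d(\beta)$. That window stays the same and no other window increases, so the leader does not change. Thus, for every $\beta$, at most $d(\beta)$ changes of a $1$ into a $0$ affect the vector $\phi(\beta)$.

For $B\subseteq\mathbb{Z}_n$ let $w_B=\sum_i\widehat{\phi_i}(B)^2$, where the hats denote Fourier--Walsh coefficients. Let $\beta^j$ be $\beta$ with bit $j$ flipped. The standard identities \cite[Chapters 1--2]{odonnell} give
\[
w:=\sum_Bw_B=\E\|\phi(\beta)\|_2^2\ge1-\frac1n,\qquad\Psi=\sum_Bw_B\rho^{2|B|},
\]
and
\[
\sum_B|B|w_B=\frac14\sum_j\E\|\phi(\beta)-\phi(\beta^j)\|_2^2
\le\sum_j\Pr[\beta_j=1,\ \phi(\beta)\ne\phi(\beta^j)]\le\E\,d(\beta).
\]
Here we used that two probability vectors have squared distance at most $2$. By Jensen's inequality, $\Psi\ge w\rho^{2\E d(\beta)/w}$. Now apply \eqref{eq:rho}.
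\end{proof}

\begin{theorem}\label{thm:program}
For every positive channel and every market entry game there is a constant $A$ such that the following hold for all $n\ge A$ and $t\ge1$.
\begin{itemize}
\item[(a)] $V_n(t)\ge\vprog-A(\theta_t\log n+1/n)$.
\item[(b)] If the game is the Platonia Dilemma, then $V_n(t)\ge\dfrac1e+\dfrac1{4e}\,n^{-A\theta_t}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $k\le k_0$ maximize $U$. In step 4, let agent $i$ enter with probability $\sum_{l=0}^{k-1}\phi_{i-l}(\hat\beta)$. The program is still invariant under cyclic shifts. Given $\beta$, the number of entrants has mean $k$. Since $u\mapsto u(1-u)$ is subadditive, its variance is at most $k\sum_ip_i(1-p_i)$. Hence
\[
\Pr[N\ne k]\le\E(N-k)^2\le k(1-\Psi)=O(\theta_t\log n+1/n)
\]
by Lemma~\ref{lem:stable}.

(b) Use Algorithm 1 unchanged. The channel is positive, so all $p_i<1$. By concavity of the logarithm, with weights $p_i$,
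\begin{align*}
\log\Pr[N=1\mid\beta]&=\log\sum_ip_i\prod_{j\ne i}(1-p_j)\\
&\ge\sum_j(1-p_j)\log(1-p_j)\ \ge\ -1+\frac12\sum_jp_j^2 .
\end{align*}
Therefore $\Pr[N=1]\ge(1+\Psi/2)/e$, and Lemma~\ref{lem:stable} finishes the proof.
\end{proof}

We can now locate the threshold.

\begin{theorem}\label{thm:threshold}
Fix a positive channel and a market entry game. Let $t_n\ge1$ be integers and let $t^*(n)$ be as in \eqref{eq:tstar}.
\begin{itemize}
\item[(a)] If $t_n-t^*(n)\to-\infty$, then $V_n(t_n)\to\vmix$.
\item[(b)] If $t_n-t^*(n)\to+\infty$, then $V_n(t_n)\to\vprog$.
\end{itemize}
In the Platonia Dilemma the converses of (a) and (b) also hold.
\end{theorem}

\begin{proof}
By the definition of $t^*$,
\[
\theta_t\log n=e^{-C(t-t^*)}\sqrt{\frac{\log\log n}{t}} .
\]
The left side is decreasing in $t$, and $t^*\sim(\log\log n)/C$. So $\theta_{t_n}\log n\to\infty$ if and only if $t_n-t^*\to-\infty$. Likewise $\theta_{t_n}\log n\to0$ if and only if $t_n-t^*\to+\infty$.

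Part (a) follows from Theorem~\ref{thm:upper} and the remark after it. Part (b) follows from Theorem~\ref{thm:program}(a). In the Platonia Dilemma, the converse of (a) follows from Theorem~\ref{thm:program}(b), and the converse of (b) from Theorem~\ref{thm:loss}.
\end{proof}

\section{Other Channels and a Second Round}\label{sec:relax}

In this section the game is the Platonia Dilemma. First consider channels in which some output rules out some input, such as erasure channels. Once unused output letters are deleted, every channel whose rows are not all equal is either positive or of this kind.

\begin{theorem}\label{thm:zeros}
Suppose that $W(y|a)>0=W(y|b)$ for some $a,b,y$. Then for every $\varepsilon>0$ there is a $t$ such that $V_n(t)\ge1-\varepsilon$ for all large $n$.
\end{theorem}

\begin{proof}
Modify Algorithm 1 as follows. Each agent chooses $\beta_i=1$ with probability $\lambda/n$. It sends $a^t$ for $1$ and $b^t$ for $0$. A word is decoded as $1$ exactly when it contains the letter $y$. So a $0$ is never misread, and a $1$ is missed with probability $\gamma=(1-W(y|a))^t$.

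We still have cyclic symmetry and $\sum p_i=1$. The value is therefore at least $1-\E(N-1)^2=\E\sum p_i^2$. If $\beta$ has $k$ ones and a unique leader $j$, then $p_j^2\ge(1-\gamma)^{2k}\ge1-2k\gamma$.

If $k\ge1$ and the leader is not unique, then $\beta$ is invariant under the shift by $n/d$ for some prime $d$ dividing both $n$ and $k$. Given $k$, there are at most $k$ choices of $d$. Each has probability at most $(k-1)/(n-1)\le k/n$, as one sees by shifting a randomly chosen $1$ of $\beta$. Also $\Pr[k=0]\le e^{-\lambda}$. The value is thus at least
\[
1-e^{-\lambda}-\frac{\lambda^2+\lambda}{n}-2\lambda\gamma .
\]
Choose $\lambda$ large, and then $t$ large.
\end{proof}

Next we keep the channel positive, but let a message depend on what its sender heard in an earlier round.

\begin{theorem}\label{thm:two}
Over every positive channel there is a two-round program in which each agent broadcasts one symbol in total and whose value is $1-O(1/n)$.
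\end{theorem}

\begin{proof}
Use the bit encoding of Section~\ref{sec:program} with $t=1$, so that $\rho>0$ is a constant. Let $d=\lceil2\log_2n\rceil$. In the first round, agents $1,\dots,d$ broadcast uniform bits. The other agents are split into $d$ groups of nearly equal size. In the second round, each member of group $j$ broadcasts its decoded version of bit $j$.

Every agent now has at least $\lfloor n/d\rfloor-2$ independent reports of each bit, each correct with probability $(1+\rho^2)/2$. By Hoeffding's inequality and a union bound, majority voting gives all $d$ bits to all agents, except with probability $2nd\,e^{-\Omega(n/d)}$.

Agent $i$ enters if the integer formed by its $d$ decoded bits is congruent to $i$ modulo $n$. For the true bits each residue has probability at least $1/n-2^{-d}$. So every agent wins with probability at least $1/n-O(1/n^2)$.
\end{proof}

\section{Conclusions}

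In the Platonia Dilemma, the advantage of Kantian programs over mixed Kantian equilibria survives noise, and it needs far shorter messages than \textsc{Choose-Winner} uses. With one simultaneous broadcast over a positive channel, the messages can be shortened to about $t^*(n)$ symbols and no further. Below a bounded window around that length, no fair program does asymptotically better than agents who do not communicate at all.

Three questions remain open. What is the optimal value inside the window, where we have shown only that it stays away from both $1/e$ and $1$? Does the threshold move if an agent may send different messages to different listeners? Our proof of Lemma~\ref{lem:common} uses the broadcast assumption. Finally, what happens in games whose capacity grows with $n$?

\end{document}
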